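\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{\mathbf{tr}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Value of Unlabeled Data\\ for Selecting Representations under Squared Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much unlabeled data help, in the worst case over all distributions, when the goal is to select a representation. There are $M\ge8$ candidate representations of dimension $p\ge3$, and $n$ independent points of which $l$ carry a class label. The learner keeps two candidates. They are scored by the squared loss of their best linear head, with its output projected onto the probability simplex, and they compete with the best linear head on the best single candidate. We prove that the minimax expected excess risk is of order
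\[
\min\Big\{1,\ \frac{\sqrt{p\log M}+\log M}{l}+\frac pn\Big\}.
\]
If only one candidate may be kept, the term $\sqrt{\log M/l}$ must be added. Hence, with two candidates and $\log M\le p$, unlabeled data divide the number of labels by a factor of order $\sqrt{p/\log M}$ at every small target error. No cluster, manifold, smoothness or moment assumption is made. The algorithm compares normalized Hilbert-Schmidt Independence Criterion (HSIC) scores and never fits a head. For a fixed number of infinite feature sequences, the best of which approximates the class probabilities at rate $p^{-\nu}$, unlabeled data change the minimax rate from $l^{-\nu/(\nu+1)}$ to $l^{-2\nu/(2\nu+1)}$.
\end{abstract}

\section{Introduction}
A representation often has to be chosen before many labels have been collected. The candidates may be pretrained encoders, layers of a network, groups of sensors, or kernels. Unlabeled points are usually plentiful at this stage, and one would like to know what they are worth.

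Banijamali and Ghodsi \cite{bg} raised this question for representations that maximize HSIC. Their algorithm, SSRL-PL, gives each unlabeled point a vector of class probabilities computed from its labeled neighbors. They compare its output with the representation that would be chosen if all $n$ labels were revealed, and they bound the gap by a multiple of the error of the induced hard labeling. Such a bound is useful when the missing labels can be predicted. We ask how many labels are needed to match full supervision when nothing is assumed about the distribution. The answer can be far smaller than the number needed to predict the labels.

\textbf{Prior Art:} For classification, the worst-case rates over all distributions are not improved by unlabeled data; see \cite{blp,tl}. G\"opfert et al.\ \cite{gopfert} study when the minimax rate can change for restricted families of distributions.

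The closest work concerns the variance explained by one linear model in dimension $p$ \cite{dicker,vg,kv,cg}. Kong and Valiant \cite{kv} estimate it with error $O(\sqrt{p+l}/l)$ and constant probability, if the covariance is known and a fourth-moment condition holds. They note that $O(p\log p/\epsilon^2)$ unlabeled points can replace the covariance at accuracy $\epsilon$, and they show that order $p$ samples are needed when nothing is known about it. Combining their estimator with a median of means, as in \cite{jl}, and a union bound selects among $M$ representations with excess risk of order
\begin{equation}\label{eq:old}
\sqrt{\frac{\log M}{l}}+\frac{\sqrt p\,\log M}{l}+\sqrt{\frac{p\log p}{n-l}}
\end{equation}
under their assumptions. In metalearning, it is also known that a representation can be learned from many tasks, each too small for learning a head \cite{meta}.

In the theory of aggregation, combining two of $M$ predictors replaces $\sqrt{\log M/l}$ by $\log M/l$ \cite{audibert,lm,mendelson,krv}. These methods work with fitted predictors, and fitting a head costs $p/l$.

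\textbf{Contribution:} We find the minimax rate of representation selection under squared loss, jointly in $l$, $n$, $p$ and $M$ and up to absolute constants (Theorem \ref{thm:minimax}). When two candidates are kept, the three terms of (\ref{eq:old}) become
\[
\frac{\log M}{l}+\frac{\sqrt{p\log M}}{l}+\frac pn .
\]
Each of them is necessary. No assumption on the features remains, provided that the head on the selected pair is projected onto the simplex. In particular, for $\log M\le p\le n$, labeling a fraction of order $\sqrt{\log M/p}$ of the data is necessary and sufficient for the minimax rate of the fully labeled sample.

The upper bound rests on two steps. We aggregate at the fast rate among heads that we cannot compute, because every quantity needed to compare them is a quadratic form in the hidden labels. We then transfer the fast rate from the sample to the population, although the features may have no moments and their covariance may be impossible to estimate. The tools we borrow are credited where they appear.

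\section{Background: HSIC and the Risk of a Representation}
Let $x_1,\dots,x_n$ be points of a measurable space $\mathcal X$. Their labels $y_i$ are standard basis vectors of $\R^C$, where $C\ge2$, and they form the rows of the $n\times C$ matrix $Y$. For $n\times C$ matrices we write
\[
\ip AB=\tfrac1n\tr(A^\top B),\qquad |A|^2=\ip AA ,
\]
so that $|Y|=1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ denotes the Frobenius or Hilbert-Schmidt norm. Unless stated otherwise, $\lesssim$ and $\asymp$ hide absolute constants, which do not depend on $C$.

\subsection{Normalized HSIC}
A representation is a measurable map $g:\mathcal X\to\R^p$. Let $G$ be the Gram matrix of $g(x_1),\dots,g(x_n)$, and let $H=I-\frac1n\one\one^\top$. The empirical HSIC \cite{gretton} used in \cite{bg} is $(n-1)^{-2}\tr(GHYY^\top H)$. It changes when the features are rescaled, so we whiten each representation before comparing it with another.

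\begin{definition}
Let $S$ be the orthogonal projector onto the range of $G$. The score of $g$ is $J(g)=\ip Y{SY}$.
\end{definition}

The whitened features have Gram matrix $nS$. If one feature is constant, then $J(g)$ is $(n-1)^2/n^2$ times their HSIC, plus a term that does not depend on $g$. Normalizations of this kind appear in \cite{fukumizu}, and in \cite{bao} for ranking pretrained features. The number $1-J(g)$ is the training error of least squares on all $n$ labels.

\subsection{Population Risk}
Let $(x,y)$ have distribution $P$, and let $\pi$ be the Euclidean projection onto the probability simplex in $\R^C$.

\begin{definition}
The risks of $g$ with a linear head, a projected linear head and an arbitrary head are
\begin{gather*}
R(g)=\inf_W\E\|y-Wg(x)\|^2,\qquad R^+(g)=\inf_W\E\|y-\pi(Wg(x))\|^2,\\
R^*(g)=\E\|y-\E[y\mid g(x)]\|^2 .
\end{gather*}
\end{definition}

We have $R^*\le R^+\le R\le1$. Now let $g_1,\dots,g_M$ be candidates, with $M\ge2$, and write $g_A=(g_j)_{j\in A}$. A learner receives $l\ge1$ labeled and $u=n-l\ge0$ unlabeled independent points from $P$. It returns a nonempty set $\hat A\subseteq[M]$, possibly using randomization.

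\begin{definition}\label{def:minimax}
The minimax excess risk of keeping at most $r$ candidates is
\[
\mathcal E_r(l,n)=\sup_{\mathcal X,\,g_1,\dots,g_M}\ \inf_{\hat A:\,|\hat A|\le r}\ \sup_P\ \Big\{\E R^+(g_{\hat A})-\min_jR(g_j)\Big\},
\]
where $P$ ranges over all distributions.
\end{definition}

The projection appears only in the first term, as in distribution-free linear regression \cite{mvz}. The reason is that huge feature values on an event too rare to be observed can change $R(g)$ by a constant. Our lower bounds hold even with $R^*$ in the first term.

\section{Algorithm}
The algorithm uses all the inputs to build certain $n\times n$ matrices $K$. It uses the labels only to estimate the numbers $\theta(K)=\ip Y{KY}$. We suppose that the labeled positions form a uniformly random $l$-subset of $[n]$. For independent data this is arranged by shuffling.

\textbf{Labeled Data:} Put
\[
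k=8\lceil\log_2(4M^3)\rceil,\qquad m=\lfloor l/(2k)\rfloor .
\]
If $m=0$, return the first candidate. Otherwise, draw $2km$ indices as follows. When $h$ distinct indices have appeared, repeat a uniformly chosen one of them with probability $h/n$, and otherwise take a uniformly chosen unused labeled index. The resulting indices are independent and uniform on $[n]$, and their labels are known.

Split them into $2k$ blocks of length $m$. Let $E_i$ be the matrix that agrees with $Y$ in row $i$ and is zero elsewhere. Each block gives an unbiased estimate $\frac nm\sum_{i\in\text{block}}E_i$ of $Y$. Call these estimates $Y_1,\dots,Y_k,Y'_1,\dots,Y'_k$. For a symmetric matrix $K$, form the $k\times k$ matrix $Q_{st}=\ip{Y_s}{KY'_t}$. We define $\hat\theta(K)$ as the value of $z$ in a solution of
\begin{equation}\label{eq:est}
\min_{z\in\R}\ \min_{\substack{\mathcal I,\mathcal I'\subseteq[k]\\ |\mathcal I|=|\mathcal I'|=3k/4}}\big\|(Q-z\one\one^\top)_{\mathcal I\times \mathcal I'}\big\| .
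\end{equation}
Ties are broken by a fixed rule throughout. Decoupled blocks are used in \cite{jl}, and a submatrix of small spectral norm is used in \cite{acharya} to estimate the density of a corrupted random graph.

\textbf{Unlabeled Data:} Compute the matrix $S_j$ of each candidate $g_j$ from all $n$ inputs. To keep one candidate, return
\[
\hat\jmath=\arg\max_j\hat\theta(S_j).
\]
To keep two, define for $a,b,j\in[M]$
\begin{equation}\label{eq:K}
K_{abj}=S_j-\frac{S_a+S_b}{2}-\frac{(S_a-S_b)^2}{16}+\frac{(S_a-S_j)^2+(S_b-S_j)^2}{64},
\end{equation}
and return the representation $g_{\hat a\hat b}=(g_{\hat a},g_{\hat b})/\sqrt2$, where
\begin{equation}\label{eq:pair}
(\hat a,\hat b)=\arg\min_{a,b}\ \max_j\ \hat\theta(K_{abj}).
\end{equation}
The first two terms of (\ref{eq:K}) compare the pair with a challenger $j$. The third rewards a pair whose fully supervised heads would disagree, since averaging such heads lowers the loss. The last term pays for the estimation error. The use of midpoints comes from aggregation \cite{mendelson,krv}; here the fitted values $S_jY$ remain unknown.

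Since $k\asymp\log M$, the enumeration in (\ref{eq:est}) has size polynomial in $M$. The exponent is large, and we make no claim of practical efficiency.

\subsection{Kernelized Version}
Let the candidates take values in separable Hilbert spaces, and fix $\lambda>0$. For $s$ points with Gram matrix $G$, use the matrix $S=G(G+s\lambda I)^{-1}$, and add $\lambda\|W\|_F^2$ inside the infimum that defines $R(g)$. The risks $R^+$ and $R^*$ and the algorithm are unchanged.

In this version, $p$ denotes any number such that $\tr S\le p$ for every candidate and every finite sequence of points. If $\|g_j(x)\|\le1$ for all $j$ and $x$, we may take $p=1/\lambda$. We refer to the finite-dimensional version as $\lambda=0$. In both versions $0\preceq S\preceq I$ and $\|S\|_F^2\le\tr S\le p$.

\section{Bounds on the Performance of the Algorithm}
All upper bounds in this section hold for both versions. The proofs are in the appendix. Write
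\[
\varepsilon_l=\frac{\sqrt{p\log M}+\log M}{l}.
\]
We begin with the accuracy of (\ref{eq:est}).

\begin{lemma}\label{lm:est}
Fix $Y$ and a symmetric matrix $K$, and suppose that $m\ge1$. For every $q\in(0,1)$, with probability at least $1-4(256q)^{k/8}$,
\begin{equation}\label{eq:acc}
|\hat\theta(K)-\theta(K)|\le\frac{8\,|KY|}{\sqrt{qm}}+\frac{12}{qm}\Big(\frac{\|K\|_F}{\sqrt k}+\|K\|\Big).
\end{equation}
\end{lemma}

For $K=K_{abj}$, the factor $|KY|$ is bounded by the distances between the unknown fitted values. The slow term of (\ref{eq:acc}) can therefore be absorbed. This gives a guarantee of the type sought in \cite{bg}, for the normalized score, with no classification error in it.

\begin{theorem}\label{thm:sample}
Fix any $n$ points and any labels, and reveal the labels of a uniformly random $l$-subset. Then the scores computed with all $n$ true labels satisfy
\[
\E\big[\max_jJ(g_j)-J(g_{\hat a\hat b})\big]_+\lesssim\varepsilon_l,\qquad
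\E\big[\max_jJ(g_j)-J(g_{\hat\jmath})\big]\lesssim\varepsilon_l+\sqrt{\frac{\log M}{l}} .
\]
\end{theorem}

To pass to the population we cannot rely on concentration of $J(g)$, because a single point of high leverage can change it by a constant. We use the following one-sided inequality. Its proof combines the leave-one-out analysis of least squares \cite{fw,mvz} with the control of selection bias by mutual information \cite{xr}.

\begin{lemma}\label{lm:gen}
Let $(x_i,y_i)_{i\le n}$ be independent draws from any $P$, and let $(a,b)\in[M]^2$ be random, with arbitrary dependence on them. Put $F_j=S_jY$ and $L_j=1-J(g_j)$. Let $f_0:\mathcal X\to\R^C$ be a fixed square-integrable function, and let $F_0$ have rows $f_0(x_i)$. For $0<\gamma\le1/4$, define
\[
\Phi_\gamma=\frac{L_a+L_b}2-\frac{|F_a-F_b|^2}{16}+\gamma\big(|F_a-F_0|^2+|F_b-F_0|^2\big).
\]
Then
\[
\E R^+(g_{ab})\le\E\Phi_\gamma+\frac{64p}{n}+\frac{44\log M}{\gamma n}.
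\]
\end{lemma}

The matrices (\ref{eq:K}) are designed so that the selected pair has small $\Phi_\gamma$ for a constant $\gamma$.

\begin{theorem}\label{thm:upper}
For all candidates $g_1,\dots,g_M$ and every distribution $P$,
\[
\E R^+(g_{\hat a\hat b})-\min_jR(g_j)\lesssim\varepsilon_l+\frac pn,\qquad
\E R^+(g_{\hat\jmath})-\min_jR(g_j)\lesssim\varepsilon_l+\frac pn+\sqrt{\frac{\log M}l}.
\]
\end{theorem}

In finite dimension, no learner can improve either bound by more than a constant factor.

\begin{theorem}\label{thm:minimax}
Let $\lambda=0$, $p\ge3$, $M\ge8$ and $1\le l\le n$. Then
\begin{align*}
\mathcal E_r(l,n)&\asymp\min\Big\{1,\ \frac{\sqrt{p\log M}+\log M}{l}+\frac pn\Big\}\qquad\text{for }2\le r\le M^{1/3},\\
\mathcal E_1(l,n)&\asymp\min\Big\{1,\ \sqrt{\frac{\log M}{l}}+\frac{\sqrt{p\log M}}{l}+\frac pn\Big\}.
\end{align*}
The same rates hold with $R^*$ in place of $R^+$. The lower bounds hold already when the candidates are the $M$ coordinate blocks of $(\R^p)^M$.
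\end{theorem}

Take $r=2$, $\log M\le p$, and a target error $\epsilon$ below a small absolute constant. A supervised learner needs order $p/\epsilon$ labels. A semi-supervised learner needs the same order of points, but only order $\sqrt{p\log M}/\epsilon$ of them have to be labeled. Until $n$ reaches $l\sqrt{p/\log M}$, the rate is the same as if every point had a label. Beyond that size, more unlabeled points change it by at most a constant factor. If $\log M\ge p$, they never change it by more than a constant factor.

This gain does not come from clusters that reveal the classes. In the instances behind the term $p/n$, the distribution of the inputs is the same whichever candidate is correct. The gain is also specific to selection. In the first construction of the lower bound, with $\delta=1$ and $l\le(p-1)/2$, the label is a fair coin given the data on at least half of the input space. Every \emph{predictor} then has average excess risk at least $1/4$, however large $u$ is, while the representation can be selected from order $\sqrt{p\log M}+\log M$ labels.

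\section{Examples}

\subsection{A Change in the Exponent}
For candidates of infinite dimension, the saving appears in the exponent of the rate. Let $\mathcal X=(\R^{\mathbb N})^M$. Let $g_j$ be the $j$th feature sequence and $g_j^{(p)}$ its first $p$ coordinates. Write $R_{\rm Bayes}=\E\|y-\E[y\mid x]\|^2$. For $\nu>0$, and with $\lambda=0$, let $\mathcal P_\nu$ be the set of all distributions such that
\[
\min_jR\big(g_j^{(p)}\big)\le R_{\rm Bayes}+p^{-\nu}\qquad\text{for every }p\ge1 .
\]

\begin{corollary}\label{cor:exp}
Fix $M\ge8$ and $\nu>0$. With constants that depend only on $M$ and $\nu$,
\[
\inf_{|\hat A|\le2}\ \sup_{P\in\mathcal P_\nu}\big\{\E R^*(g_{\hat A})-R_{\rm Bayes}\big\}\asymp l^{-\frac{2\nu}{2\nu+1}}+n^{-\frac{\nu}{\nu+1}} .
\]
\end{corollary}

For $\nu=1$, the best supervised rate is $l^{-1/2}$, and $l^{4/3}$ unlabeled points improve it to $l^{-2/3}$. The candidates and the class of distributions do not vary with $l$.

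\subsection{Linear Projections with a Kernel Head}
Continuous families can be treated with a net. As in \cite{bg}, let $\mathcal X$ be the unit ball of $\R^d$, and let $V$ range over the $d\times d'$ matrices with $V^\top V=I$. Put $g_V(x)=\phi(V^\top x)$, where $\phi$ is the feature map of the kernel $\exp(-\|z-z'\|^2/2\sigma^2)$.

\begin{corollary}\label{cor:proj}
Let $\sigma,\lambda\in(0,1]$ and $D=dd'\log\big(1+2l/(\sigma\sqrt\lambda)\big)$. The kernelized algorithm, run on a fixed net, returns $\hat V_1,\hat V_2$ such that, for every $P$,
\[
\E R^+\big((g_{\hat V_1},g_{\hat V_2})\big)-\inf_VR(g_V)\lesssim\frac{\sqrt{D/\lambda}+D}{l}+\frac1{\lambda n},
\]
where $R$ includes the penalty $\lambda\|W\|_F^2$.
\end{corollary}

We do not prove a matching lower bound for this family.

\section{Conclusion}
We determined the minimax value of unlabeled data for selecting among finitely many finite-dimensional representations under squared loss. When two candidates are kept and $\log M\le p$, the saving in labels is of order $\sqrt{p/\log M}$. It is obtained without predicting the missing labels.

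The result is a worst-case statement, and it does not promise an improvement for each individual distribution. Our method depends on the score being quadratic in the labels, so it does not cover heads trained with the logistic or zero-one loss. A faster implementation of (\ref{eq:est}) would be needed before the algorithm could be evaluated on large data.

\newpage
\appendix
\section{Proofs}
We use one standard fact about least squares. Let $F_W$ have rows $Wg(x_i)$. The quadratic function $|Y-F_W|^2+\lambda\|W\|_F^2$ has minimum $1-J(g)$, and every minimizer has $F_W=SY$. Expanding around a minimizer gives, for every $W$,
\begin{equation}\label{eq:pyth}
|Y-F_W|^2+\lambda\|W\|_F^2\ \ge\ 1-J(g)+|F_W-SY|^2 .
\end{equation}

\subsection{Estimating the Quadratic Forms}
The next lemma uses the barrier method of \cite{bss}. See \cite{sv} for its use with random vectors, and \cite{cnw} for a version that does not depend on the dimension.

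\begin{lemma}\label{lm:barrier}
Let $z_1,\dots,z_k$ be independent random vectors in a Euclidean space, with $\E z_tz_t^\top=\Sigma$ for all $t$. Let $8$ divide $k$, and let $q\in(0,1)$. With probability at least $1-(256q)^{k/8}$, there is a set $\mathcal I$ of at least $7k/8$ indices such that
\[
\Big\|\sum_{t\in\mathcal I}z_tz_t^\top\Big\|\le\frac2q\big(\tr\Sigma+k\|\Sigma\|\big).
\]
\end{lemma}

\begin{proof}
Assume $\Sigma\ne0$. Put $\delta=2\|\Sigma\|/q$ and $b_t=2\tr\Sigma/q+t\delta$. We examine the vectors in order, and $A_t$ denotes the sum of $zz^\top$ over those accepted by time $t$. We maintain
\[
A_t\prec b_tI,\qquad \varphi_t:=\tr\big(\Sigma(b_tI-A_t)^{-1}\big)\le q/2 ,
\]
which holds at $t=0$.

At time $t$, let $B=(b_tI-A_{t-1})^{-1}$ and $\beta=\delta\tr(\Sigma B^2)>0$. Since $(b_{t-1}I-A_{t-1})^{-1}-B\succeq\delta B^2$, we have $\tr(\Sigma B)\le\varphi_{t-1}-\beta$. Accept $z_t$ if
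\begin{equation}\label{eq:accept}
z_t^\top Bz_t+\beta^{-1}z_t^\top B\Sigma Bz_t<1 .
\end{equation}
A rejection preserves both properties. After an acceptance, $z_t^\top Bz_t<1$ gives $A_t\prec b_tI$, and the Sherman-Morrison formula gives
\[
\varphi_t=\tr(\Sigma B)+\frac{z_t^\top B\Sigma Bz_t}{1-z_t^\top Bz_t}\le\tr(\Sigma B)+\beta\le\varphi_{t-1}.
\]

Since $\tr(\Sigma B\Sigma B)\le\|\Sigma\|\tr(\Sigma B^2)$, the left side of (\ref{eq:accept}) has conditional mean at most $q/2+\|\Sigma\|/\delta=q$. Each vector is therefore rejected with conditional probability at most $q$. The probability of $k/8$ or more rejections is at most $2^kq^{k/8}$. Finally, $\|A_k\|\le b_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:est}]
Put $\xi_s=Y_s-Y$ and $\xi'_t=Y'_t-Y$. These matrices are independent, identically distributed and centered. For a uniform index $i$ and a fixed matrix $A$, we have $\E\ip A{nE_i}^2\le|A|^2$ and $\E|nKE_i|^2=\|K\|_F^2$. Hence
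\begin{equation}\label{eq:cov}
\E\ip A{\xi_s}^2\le|A|^2/m,\qquad \E|K\xi_s|^2\le\|K\|_F^2/m .
\end{equation}
Decompose
\begin{equation}\label{eq:decomp}
Q_{st}-\theta(K)=\ip{KY}{\xi_s}+\ip{KY}{\xi'_t}+\ip{K\xi_s}{\xi'_t}.
\end{equation}

By (\ref{eq:cov}), the covariance of $K\xi_s$ has trace at most $\|K\|_F^2/m$ and norm at most $\|K\|^2/m$. Lemma \ref{lm:barrier} gives a set $\mathcal I$ on which the Gram matrix of these vectors has norm at most
\[
\beta=\frac{2}{qm}\big(\|K\|_F^2+k\|K\|^2\big).
\]
Condition on the first $k$ blocks. The columns $(\ip{K\xi_s}{\xi'_t})_{s\in\mathcal I}$ are independent and identically distributed. By (\ref{eq:cov}), their second-moment matrix has norm at most $\beta/m$, and thus trace at most $k\beta/m$. A second application of Lemma \ref{lm:barrier} gives a set $\mathcal I'$ such that the last term of (\ref{eq:decomp}), as a matrix on $\mathcal I\times\mathcal I'$, has squared norm at most $4k\beta/(qm)$.

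By Chebyshev's inequality, $|\ip{KY}{\xi_s}|$ exceeds $|KY|/\sqrt{qm}$ with probability at most $q$. Except with probability $(256q)^{k/8}$, this happens for at most $k/8$ indices $s$. The same holds for the indices $t$. Delete these indices as well.

With probability at least $1-4(256q)^{k/8}$, at least $3k/4$ rows and $3k/4$ columns remain, and on them $Q-\theta(K)\one\one^\top$ has norm at most
\[
N=\frac{2k|KY|}{\sqrt{qm}}+\frac{\sqrt{8k}}{qm}\big(\|K\|_F+\sqrt k\,\|K\|\big).
\]
The minimum in (\ref{eq:est}) is then at most $N$. The two submatrices share at least $k/2$ rows and $k/2$ columns. Subtracting them on their common part gives $\frac k2|\hat\theta(K)-\theta(K)|\le2N$, which implies (\ref{eq:acc}).
\end{proof}

\subsection{The Upper Bounds}
If $m=0$, then $\varepsilon_l\gtrsim1$, and Theorems \ref{thm:sample} and \ref{thm:upper} are immediate. In their proofs we assume $m\ge1$, so that $m\ge l/(4k)$.

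\begin{proof}[Proof of Theorem \ref{thm:sample}]
Consider any fixed collection of at most $M^3$ symmetric matrices. Let $\tau$ be the least $t\ge1$ such that (\ref{eq:acc}) holds for all of them with $q=1/(512t)$. The estimator does not depend on $q$, so
\[
\Pr(\tau>t)\le4M^3(2t)^{-k/8}\le t^{-2}\quad(t\ge1),\qquad\text{and hence}\qquad\E\tau\le2 .
\]
For the collection $\{S_j\}$, we have $|S_jY|\le1$, $\|S_j\|\le1$ and $\|S_j\|_F\le\sqrt p$. This proves the claim about $\hat\jmath$.

Now take the collection $\{K_{abj}\}$. Write
\[
J_j=J(g_j),\qquad F_j=S_jY,\qquad d_{ab}=|F_a-F_b|,\qquad D_{abj}=d_{aj}^2+d_{bj}^2 .
\]
Then
\[
\theta(K_{abj})=J_j-\frac{J_a+J_b}2-\frac{d_{ab}^2}{16}+\frac{D_{abj}}{64}.
\]
Every difference $S_a-S_b$ has norm at most $1$ and Frobenius norm at most $2\sqrt p$. It follows that $\|K_{abj}\|\le2$ and $\|K_{abj}\|_F\le4\sqrt p$, and that
\[
|K_{abj}Y|\le\Big(\frac12+\frac1{16}+\frac1{64}\Big)(d_{aj}+d_{bj})\le\sqrt{D_{abj}} .
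\]
Using $8\sqrt{D/(qm)}\le D/128+2048/(qm)$, we obtain for all $a,b,j$
\begin{equation}\label{eq:local}
|\hat\theta(K_{abj})-\theta(K_{abj})|\le\frac{D_{abj}}{128}+\Delta,
\end{equation}
where $\Delta$ is an absolute constant times $\tau\varepsilon_l$.

Let $(a,b)$ maximize $\Psi(a,b)=(J_a+J_b)/2+d_{ab}^2/32$. For every $j$, the inequality $2\Psi(a,b)\ge\Psi(a,j)+\Psi(b,j)$ rearranges to $\theta(K_{abj})\le-D_{abj}/64$. By (\ref{eq:local}), the optimal value in (\ref{eq:pair}) is therefore at most $\Delta$. Applying (\ref{eq:local}) to the selected pair gives, for every $j$,
\begin{equation}\label{eq:key}
J_j-\frac{J_{\hat a}+J_{\hat b}}2-\frac{d_{\hat a\hat b}^2}{16}+\frac{D_{\hat a\hat bj}}{128}\le2\Delta .
\end{equation}

Finally, for any $a,b$, let $W_a,W_b$ be optimal heads on the $n$ points. The head $(W_a,W_b)/\sqrt2$ on $g_{ab}$ has fitted values $(F_a+F_b)/2$, and its penalty is the average of their penalties. The parallelogram law gives $J(g_{ab})\ge(J_a+J_b)/2+d_{ab}^2/4$. Together with (\ref{eq:key}), this shows that $\max_jJ_j-J(g_{\hat a\hat b})\le2\Delta$.
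\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:gen}]
After $(a,b)$ has been drawn, reorder the points $z_i=(x_i,y_i)$ by an independent uniform permutation. They are still independent with law $P$, and they are now exchangeable given $(a,b)$. The value of $\Phi_\gamma$ is unchanged.

The chain rule for mutual information gives $\sum_sI\big((a,b);z_s\mid z_{<s}\big)\le2\log M$. Hence there is a deterministic $s\in(n/2,n]$ such that
\begin{equation}\label{eq:kl}
\E\,\mathrm{KL}(P_s\|P)\le\frac{4\log M}{n},
\end{equation}
where $P_s$ is the conditional law of $z_s$ given $(a,b,z_{<s})$.

\emph{Step 1: refitting on $s$ points.} Let $|\cdot|_s$ be the root mean square norm over the first $s$ rows. Let $v$ and $w$ be the fitted values of $g_a$ and $g_b$ when only these points are used. Put $t_a=|v-F_a|_s$ and $t_b=|w-F_b|_s$, and let $W_a$ be an optimal head for $g_a$ on all $n$ points. By (\ref{eq:pyth}) on the first $s$ points and the triangle inequality,
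\begin{align*}
|Y-v|_s^2&\le|Y-F_a|_s^2+\lambda\|W_a\|_F^2-t_a^2,\\
\tfrac\gamma2|v-F_0|_s^2&\le\gamma|F_a-F_0|_s^2+\gamma t_a^2,\\
-\tfrac18|v-w|_s^2&\le-\tfrac1{16}|F_a-F_b|_s^2+\tfrac14(t_a^2+t_b^2).
\end{align*}
The first two inequalities also hold for $w$ and $b$. Define
\[
\psi_i=\frac{\|y_i-v_i\|^2+\|y_i-w_i\|^2}2-\frac{\|v_i-w_i\|^2}8+\frac\gamma2\big(\|v_i-f_0(x_i)\|^2+\|w_i-f_0(x_i)\|^2\big).
\]
When we bound the average of the $\psi_i$ by these inequalities, $t_a^2+t_b^2$ has coefficient $-\frac12+\gamma+\frac14\le0$. Averaging over the permutation replaces $|\cdot|_s^2$ by $|\cdot|^2$ in the remaining terms. Therefore
\begin{equation}\label{eq:step1}
\E\,\frac1s\sum_{i\le s}\psi_i\le\E\Phi_\gamma .
\end{equation}

\emph{Step 2: leaving one point out.} Let $\tilde v_i$ be the prediction at $x_i$ of the minimum-norm minimizer of
\[
\sum_{t\le s,\ t\ne i}\|y_t-Wg_a(x_t)\|^2+s\lambda\|W\|_F^2 .
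\]
Let $h_i$ be the $i$th diagonal entry of the matrix $S$ of $g_a$ on the first $s$ points. Define $\tilde w_i$ and $h'_i$ in the same way for $g_b$. This minimizer also solves the problem on all $s$ points when $y_i$ is replaced by $\tilde v_i$. Fitted values are unique and linear in the labels, so
\begin{equation}\label{eq:loo}
\tilde v_i=v_i+h_i(\tilde v_i-y_i),
\end{equation}
and likewise for $\tilde w_i$.

For $f$ in the simplex, put $\ell_i(f)=\|y_i-f\|^2+\gamma\|f-\pi(f_0(x_i))\|^2$. The simplex has diameter $\sqrt2$, so $\ell_i$ is at most $3$ and is $4$-Lipschitz. We claim that
\begin{equation}\label{eq:point}
\ell_i\Big(\pi\Big(\frac{\tilde v_i+\tilde w_i}2\Big)\Big)\le\psi_i+16(h_i+h'_i).
\end{equation}
We have $\psi_i\ge\frac14(\|y_i-v_i\|^2+\|y_i-w_i\|^2)$. Thus (\ref{eq:point}) holds if one of these two residuals has norm at least $4$, or if $\max(h_i,h'_i)\ge1/2$.

In the remaining case, (\ref{eq:loo}) gives $\|\tilde v_i-v_i\|=\frac{h_i}{1-h_i}\|y_i-v_i\|\le8h_i$, and similarly $\|\tilde w_i-w_i\|\le8h'_i$. Since $\pi$ is a contraction that fixes $y_i$, the parallelogram law gives $\ell_i(\pi(\frac{v_i+w_i}2))\le\psi_i$. The Lipschitz bound now proves (\ref{eq:point}).

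Let $\hat f$ be $\pi$ applied to the average of the two heads that leave out the point $s$. It is a projected linear head on $g_{ab}$, and it is determined by $(a,b,z_{<s})$. By exchangeability, the left side of (\ref{eq:point}) has the same expectation for all $i\le s$. Since $\sum_i(h_i+h'_i)\le2p$ and $s>n/2$, inequality (\ref{eq:step1}) yields
\begin{equation}\label{eq:step2}
\E\,\ell_s(\hat f(x_s))\le\E\Phi_\gamma+\frac{64p}n .
\end{equation}

\emph{Step 3: replacing $z_s$ by a fresh point.} Condition on $(a,b,z_{<s})$, and put
\[
U(x,y)=\|y-\hat f(x)\|^2-\|y-\pi(f_0(x))\|^2,\qquad T(x)=\|\hat f(x)-\pi(f_0(x))\|^2 .
\]
We have $|U|\le2$, $T\le2$ and $U^2\le8T$. Hence $(U+\gamma T)^2\le11T$. Take $\kappa=\gamma/11$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\log\E_Pe^{-\kappa(U+\gamma T)}\le-\kappa\,\E_P(U+\gamma T)+11\kappa^2\,\E_PT=-\kappa\,\E_PU .
\]
The variational inequality $\E_{P_s}h\le\mathrm{KL}(P_s\|P)+\log\E_Pe^h$, valid for bounded $h$, now gives
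\[
\E_PU\le\E_{P_s}(U+\gamma T)+\frac{11}\gamma\,\mathrm{KL}(P_s\|P).
\]
Take expectations. The loss of $\pi(f_0)$ cancels from the two sides, because $z_s$ has law $P$. What remains on the left is the expected risk of $\hat f$, which is at least $\E R^+(g_{ab})$. The lemma follows from (\ref{eq:kl}) and (\ref{eq:step2}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Give the unlabeled points hidden labels according to $P$. The proof of Theorem \ref{thm:sample} applies conditionally on the $n$ points and their labels.

Fix $j$ and a head $W_0$ on $g_j$ with finite risk, and let $f_0=W_0g_j$. Take $(a,b)=(\hat a,\hat b)$ and $\gamma=1/256$ in Lemma \ref{lm:gen}. The triangle inequality gives
\[
\gamma\big(|F_{\hat a}-F_0|^2+|F_{\hat b}-F_0|^2\big)\le\frac{D_{\hat a\hat bj}}{128}+\frac{|F_j-F_0|^2}{64}.
\]
By (\ref{eq:key}) and then (\ref{eq:pyth}),
\[
\Phi_\gamma\le L_j+\frac{|F_j-F_0|^2}{64}+2\Delta\le|Y-F_0|^2+\lambda\|W_0\|_F^2+2\Delta .
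\]
Take expectations, apply Lemma \ref{lm:gen}, and take the infimum over $W_0$ and $j$. Since $\E\Delta\lesssim\varepsilon_l$ and $\log M/n\le\varepsilon_l$, this proves the first bound.

For the second, take $a=b=\hat\jmath$, $f_0=0$ and $\gamma=\min\{1/4,\sqrt{\log M/n}\}$. Then $\Phi_\gamma\le L_{\hat\jmath}+2\gamma$. The bound follows from Lemma \ref{lm:gen}, Theorem \ref{thm:sample} and the inequality $\E L_j\le R(g_j)$.
\end{proof}

\subsection{The Lower Bounds}
\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The upper bounds follow from Theorem \ref{thm:upper} and $R^*\le R^+\le1$. It suffices to prove the lower bounds for $R^*$. Let $1\le r\le M^{1/3}$, and let $g_j(x)$ be the $j$th block of $x\in(\R^p)^M$.

We use two classes and write $y=(\frac{1+\zeta}2,\frac{1-\zeta}2,0,\dots,0)$ with $\zeta\in\{\pm1\}$. Then
\[
R^*(g)=\tfrac12\big(1-\E[\E[\zeta\mid g]^2]\big).
\]
The first coordinate of every block will be $1$. Thus $R(g_j)=R^*(g_j)$ whenever $\E[\zeta\mid g_j]$ is linear in $g_j$. In each construction, the correct index $j_*$ is uniform on $[M]$, and we bound the excess risk averaged over all random parameters.

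We use Fano's inequality in the following form. Suppose that the law of the data given $j_*=j$ is within KL divergence $\frac16\log M$ of a fixed reference law, for every $j$. Under the reference law, an independent uniform index belongs to $\hat A$ with probability at most $M^{-2/3}$. The data processing inequality gives
\[
\Pr(j_*\in\hat A)\cdot\tfrac23\log M-\log2\le\tfrac16\log M .
\]
Since $M\ge8$, it follows that
\begin{equation}\label{eq:fano}
\Pr(j_*\notin\hat A)\ge1/4 .
\end{equation}

\emph{(i) The term $\varepsilon_l$.} We use the random-sign mixture from nonparametric testing \cite{ingster}. Let $p'=p-1$ and $g_j=(1,U_j)$, where the $U_j$ are independent and uniform on $\{\pm e_1,\dots,\pm e_{p'}\}$. Draw $w$ uniformly from $\{\pm1\}^{p'}$, and set
\[
\E[\zeta\mid x]=\delta\,w^\top U_{j_*},\qquad 0<\delta\le1 .
\]
Then $R(g_{j_*})=(1-\delta^2)/2$ is the Bayes risk. If $j_*\notin A$, the label is independent of $g_A$, and the excess risk is $\delta^2/2$.

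Take $\delta=0$ as the reference. The unlabeled points have the same law under all parameters. Given $j_*$, the likelihood ratio of the mixture over $w$ has second moment
\[
\E_{w,w'}\Big(1+\frac{\delta^2\,w^\top w'}{p'}\Big)^l\le\E_{w,w'}\exp\Big(\frac{l\delta^2\,w^\top w'}{p'}\Big)\le\exp\Big(\min\Big\{\frac{l^2\delta^4}{2p'},\ l\delta^2\Big\}\Big),
\]
where $w'$ is an independent copy of $w$. The KL divergence is at most the logarithm of this moment. So (\ref{eq:fano}) holds whenever
\begin{equation}\label{eq:delta}
\delta^2\le\min\Big\{1,\ \frac1l\max\Big(\sqrt{\frac{p'\log M}3},\ \frac{\log M}6\Big)\Big\},
\end{equation}
and the average excess risk is then at least $\delta^2/8$. Equality in (\ref{eq:delta}) gives a bound of order $\min\{1,\varepsilon_l\}$.

\emph{(ii) The term $p/n$.} We reveal all $n$ labels. Related impossibility results for an unknown covariance appear in \cite{vg,kv}. Let $p'=p-2$ and
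\begin{equation}\label{eq:rho}
0<\rho\le\min\{1,\ p'/(2n)\}.
\end{equation}
Draw parameters $w_1,\dots,w_M$ independently from $N(0,\omega^2I_{p'})$. To generate a point, draw independently a Bernoulli($\rho$) variable $\chi$, standard Gaussian vectors $U_1,\dots,U_M\in\R^{p'}$, and fair signs $\eta_1,\dots,\eta_M$. Set
\[
g_j=\big(1,\ \chi U_j,\ \chi(w_j^\top U_j+\eta_j)\big),\qquad\zeta=\eta_{j_*}.
\]
The law of the input does not depend on $j_*$. For fixed parameters, $\E[\zeta\mid x]=\chi\eta_{j_*}$ is linear in $g_{j_*}$, so $R(g_{j_*})=(1-\rho)/2$ is the Bayes risk. If $j_*\notin A$, the label is independent of $g_A$, and the excess risk is $\rho/2$.

Call a sample point active if $\chi=1$. By Markov's inequality, the event $\Omega$ that at most $p'$ points are active has probability at least $1/2$. Condition on all the variables $\chi,U_j,\eta_j$ of the sample. On $\Omega$, for each $j$, the active vectors $U_j$ are almost surely linearly independent. The values $w_j^\top U_j$, over all $j$ and all active points, therefore form a Gaussian vector whose covariance is $\omega^2$ times a fixed nonsingular matrix. Shifting this vector by the signs $\eta_j$ changes its law by $o(1)$ in total variation as $\omega\to\infty$.

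If the signs are deleted from the features, the labels are fair coins independent of the features, and the data are independent of $j_*$. By dominated convergence,
\[
\Pr(j_*\notin\hat A)\ge\Pr(\Omega)\Big(1-\frac rM\Big)-o(1)\ge\frac38-o(1).
\]
For large $\omega$, the average excess risk is at least $\rho/8$. Equality in (\ref{eq:rho}) gives a bound of order $\min\{1,p/n\}$.

\emph{(iii) The extra term for $r=1$.} Let $\eta_0,\dots,\eta_M$ be independent fair signs. Set
\[
g_j=(1,\ \eta_0+\eta_j,\ 0,\dots,0),\qquad\E[\zeta\mid\eta_0,\dots,\eta_M]=\tfrac12\eta_0+\delta\eta_{j_*},
\]
where $\delta=\min\{1/2,\sqrt{\log M/(8l)}\}$. Then
\[
\E[\zeta\mid g_j]=\big(\tfrac12+\delta\,1_{\{j=j_*\}}\big)\frac{\eta_0+\eta_j}2
\]
is linear in $g_j$. The correct choice has excess risk $0$, and every other choice has excess risk $(\delta+\delta^2)/4$. Even if all the signs are observed, the KL divergence from the law with $\delta=0$ is at most $\frac43l\delta^2\le\frac16\log M$. By (\ref{eq:fano}), the average excess risk is at least $\delta/16$.

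Taking the largest of the applicable bounds proves the theorem. For $r=1$, the term $\log M/l$ is absorbed by $\sqrt{\log M/l}$ whenever it is below $1$.
\end{proof}

\subsection{The Examples}
\begin{proof}[Proof of Corollary \ref{cor:exp}]
Apply Theorem \ref{thm:upper} to the candidates $g_j^{(p)}$. Keeping the whole of each selected sequence can only lower $R^*$, so the excess risk is $O(p^{-\nu}+\sqrt p/l+p/n)$. The choice $p=\lceil\min\{l^{2/(2\nu+1)},n^{1/(\nu+1)}\}\rceil$ gives the upper bound.

For the lower bound, pad the blocks in constructions (i) and (ii) with zeros. A truncation of $g_{j_*}$ to at least $p$ coordinates attains the Bayes risk. A shorter truncation contains the constant feature, so it loses at most $\delta^2/2$ in (i) and at most $\rho/2$ in (ii). The distributions therefore belong to $\mathcal P_\nu$ if $\delta^2\le p^{-\nu}$, respectively $\rho\le p^{-\nu}$.

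In (i), take $p=2+\lceil l^{2/(2\nu+1)}\rceil$ and the largest $\delta^2\le p^{-\nu}$ allowed by (\ref{eq:delta}). It has order $l^{-2\nu/(2\nu+1)}$. In (ii), take $p=2+\lceil n^{1/(\nu+1)}\rceil$ and the largest $\rho\le p^{-\nu}$ allowed by (\ref{eq:rho}). It has order $n^{-\nu/(\nu+1)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:proj}]
By the volume bound, the set of matrices $V$ has a net of radius $\sigma\sqrt\lambda/l$ in operator norm with at most $e^D$ elements, all belonging to the set. On the unit ball, $\|g_V(x)-g_{V'}(x)\|\le\|V-V'\|/\sigma$.

The optimal penalized head for $g_V$ has risk at most $1$ and satisfies $\lambda\|W\|_F^2\le1$. Replacing $V$ by the nearest net point $V'$ moves its predictions by at most $1/l$. Hence $R(g_{V'})\le R(g_V)+3/l$. Now apply Theorem \ref{thm:upper} to the net with $p=1/\lambda$, and use $D\ge1$.
\end{proof}

\end{document}
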